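# A short proof of semi-global exponential stability of projection-free power-limiting droop control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iraniparast and Groß showed that converters under projection-free power-limiting droop control are semi-globally exponentially stable with respect to the KKT points of a constrained flow problem, and that their frequencies synchronize. The setting is a connected, lossless, linearized network in which the total load and the setpoints lie strictly within the power limits. We give a short, self-contained proof under the same assumptions, for all positive gains, with the integrator states identified with multipliers through those gains. A quadratic energy strictly decreases over one unit of time. Near the steady state, the ratio by which it decreases is invariant under scaling, so compactness keeps this ratio away from one. The proof needs no edge coordinates, constraint qualification, or convergence theorem for primal-dual dynamics. Separately, for the same model with at least two converters, we give an explicit convergence rate. We also show that global exponential stability never holds in this model.

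## I. Introduction

Power systems increasingly rely on grid-forming converters to establish their frequency. Droop control [3] synchronizes such converters without communication, but it ignores how much power each one can deliver. Power-limiting droop control [4] adds a proportional-integral limiter for each power limit, and its asymptotic stability was proved in [2].

To obtain exponential convergence, Iraniparast and Groß [1] introduced a projection-free variant based on the augmented primal-dual dynamics of Qu and Li [5]. Their main result, [1, Thm. 1], is semi-global exponential stability of the resulting network. Its proof passes to edge coordinates, splits off the directions associated with cycles, and invokes the linear independence constraint qualification. It then applies the theorem of Tang, Qu, and Li [6] and transfers the estimate back to the nodes. Most of the work lies in [6], where a Lyapunov function with off-diagonal terms is analyzed through Schur complement estimates.

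Other results on exponential convergence do not directly provide a shortcut. The global results in [5], [8], [9] require a constraint matrix of full row rank, which two-sided power limits rule out. The semi-global result in [7] has no rank condition, but it treats a different flow, relies on error bounds, and restricts the dual time constant.

The contribution of this note is a direct proof of [1, Thm. 1]. It rests on three facts:

1. The steady state is unique up to a common shift of the angles.
2. A quadratic energy is dissipated.
3. The vector field is positively homogeneous near the steady state.

These reduce the theorem to the statement that a continuous function attains its maximum on a compact set. No constants have to be estimated, and no switching between active sets has to be tracked.

The ingredients have precedents. The energy is the usual distance to a saddle point [6, Lem. 1], measured in the metric that underlies the edge coordinates of [1], [2]. A dissipation inequality of the kind used here appears in the proof of [9, Thm. 3.2], and the steady states were characterized in [2]. That homogeneity turns asymptotic into exponential stability is classical [10]; see [11] for conewise linear systems. Global nonexpansiveness is combined with local contraction in [12]. What we add is the observation that a single decay ratio brings these ideas together and proves the whole theorem. None of these results is assumed below.

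Sec. II fixes the model, and Sec. III states the controller and the theorem. Sec. IV presents the three facts. Sec. V contains supplementary results on the rate, which the main proof does not use. Sec. VI concludes, and all proofs are collected in the Appendix.

### Notation

We write $(x,y)$ for stacked column vectors, $\mathbf 1$ for the all-ones vector in $\mathbb R^n$, and $\mathbf 1^\perp$ for its orthogonal complement. Inequalities, maxima, and $[x]_+:=\max\{x,0\}$ act entrywise. The Euclidean norm is $\|x\|$. For a positive semidefinite matrix $A$, we set $\|x\|_A^2:=x^{\mathsf T}Ax$. For a set $\mathcal C$, $\|x\|_{\mathcal C}$ is the distance from $x$ to $\mathcal C$.

## II. Preliminaries and network model

### A. Power network and converter model

Let $L$ be the Laplacian of a connected undirected graph with $n$ nodes and positive edge weights. Then $L$ is symmetric positive semidefinite, with kernel $\operatorname{span}(\mathbf 1)$ and image $\mathbf 1^\perp$. The converter at node $i$ has angle $\theta_i$ and frequency $\omega_i=\dot\theta_i$. The power injections are

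$$P=L\theta+P_L. \tag{1}$$

The loads $P_L$, limits $P_\ell,P_u$, and setpoints $P^\star$ are constant vectors in $\mathbb R^n$. We use the two assumptions of [1, Thm. 1].

**Assumption 1 (Feasible limits and loads).** $P_\ell<P_u$ and $\mathbf 1^{\mathsf T}P_\ell<\mathbf 1^{\mathsf T}P_L<\mathbf 1^{\mathsf T}P_u$.

**Assumption 2 (Feasible references).** $P_\ell<P^\star<P_u$.

### B. Control objectives

Fix droop gains $m_i>0$ and limiter gains $k_i>0$, and let

$$M:=\operatorname{diag}(m_1,\dots,m_n),\qquad K:=\operatorname{diag}(k_1,\dots,k_n,k_1,\dots,k_n),$$

$$E:=\begin{bmatrix}-I_n\\ I_n\end{bmatrix},\qquad g:=(P_\ell-P,\;P-P_u).$$

The constrained flow problem is to minimize $\frac12\|P-P^\star\|_M^2$ over $\theta$, subject to (1) and $g\le0$. We write its multipliers as $K\lambda$, where $\lambda=(\lambda_\ell,\lambda_u)\in\mathbb R^{2n}$.

**Definition 1 (KKT points).** $\mathcal V_\theta$ is the set of $(\theta,\lambda)$ such that, for some $\varpi\in\mathbb R$,

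$$g\le0,\qquad \lambda\ge0,\qquad \lambda^{\mathsf T}g=0, \tag{2a}$$

$$M(P^\star-P)-E^{\mathsf T}K\lambda=\varpi\mathbf 1. \tag{2b}$$

**Remark 1 (Normalization).** The factor $K$ only converts integrator states into multipliers. It appears in [1, Def. 4] but is omitted in [1, Def. 1]. It must be included for [1, Thm. 1] to hold, since otherwise a nonzero multiplier at a node with $k_i\ne1$ would differ from the limit of its integrator state. Equivalently, Theorem 1 below holds for $(\theta,K\lambda)$ and the set in [1, Def. 1]. Also, [1] writes the limiter gain as $k_i$ in its nodal equations and as $\sqrt{k_i}$ in its vector equations. Our gains are arbitrary, so both versions are covered.

## III. Projection-free power-limiting droop control and main result

For $\rho>0$, the closed loop of [1] is

$$\dot\theta=\omega=M(P^\star-P)-E^{\mathsf T}Ky,\qquad \rho\dot\lambda=y-\lambda,\qquad y:=[\rho g+\lambda]_+. \tag{3}$$

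The right-hand side is globally Lipschitz. Hence solutions exist for all time, are unique, and depend continuously on the initial state. Since $\rho\dot\lambda\ge-\lambda$, the set $\mathbb R^n\times\mathbb R^{2n}_{\ge0}$ is forward invariant.

**Definition 2 (Semi-global exponential stability).** The system (3) is semi-globally exponentially stable with respect to $\mathcal V_\theta$ if, for every $h>0$, there are $\mathcal M_\beta,\beta>0$ such that every solution $\xi=(\theta,\lambda)$ with $\|\xi(0)\|_{\mathcal V_\theta}\le h$ satisfies

$$\|\xi(t)\|_{\mathcal V_\theta}\le\mathcal M_\beta\,e^{-\beta t}\,\|\xi(0)\|_{\mathcal V_\theta}\qquad\text{for all }t\ge0.$$

**Theorem 1 (Semi-global exponential stability of the networked dynamics).** *Let Assumptions 1 and 2 hold. For every connected graph and all $m_i,k_i,\rho>0$, the system (3) is semi-globally exponentially stable with respect to $\mathcal V_\theta$. Moreover, there is $\omega_s\in\mathbb R$ such that, along every solution, $\omega_i(t)\to\omega_s$ exponentially for all $i$.*

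This is [1, Thm. 1], with two small additions: $\lambda(0)$ may have any sign, and the frequencies converge exponentially.

## IV. Stability analysis

### A. Steady state

The integrator dynamics can be written as

$$\dot\lambda=\max\{g,\,-\lambda/\rho\}. \tag{4}$$

Thus $\dot\lambda=0$ is equivalent to (2a), and in that case $y=\lambda$. Consequently,

$$(\theta,\lambda)\in\mathcal V_\theta\iff\dot\lambda=0\ \text{ and }\ \omega\in\operatorname{span}(\mathbf 1). \tag{5}$$

**Lemma 1 (Unique steady state).** *Under Assumptions 1 and 2, there are $\bar\theta$, $\bar\lambda$, and $\omega_s$ such that $\mathcal V_\theta=\{(\bar\theta+c\mathbf 1,\bar\lambda):c\in\mathbb R\}$ and $\omega=\omega_s\mathbf 1$ on $\mathcal V_\theta$.*

### B. Error coordinates

Assumptions 1 and 2 are in force from now on. Let $\bar P$ and $\bar g$ be the values of $P$ and $g$ on $\mathcal V_\theta$. Let $Q$ be the orthogonal projection onto $\mathbf 1^\perp$, and set

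$$\tilde\theta:=Q(\theta-\bar\theta),\qquad\tilde\lambda:=\lambda-\bar\lambda,\qquad z:=(\tilde\theta,\tilde\lambda)\in\mathcal Z:=\mathbf 1^\perp\times\mathbb R^{2n}.$$

By Lemma 1, $\|z\|=\|(\theta,\lambda)\|_{\mathcal V_\theta}$. We have $P-\bar P=L\tilde\theta$, $g-\bar g=EL\tilde\theta$, and $y-\bar\lambda=\tilde\lambda+\rho\dot\lambda$. Subtracting (2b) from (3) and using (4) gives

$$\dot\lambda=\max\{\bar g+EL\tilde\theta,\;-(\bar\lambda+\tilde\lambda)/\rho\}, \tag{6a}$$

$$\dot{\tilde\theta}=Q\tilde\omega,\qquad \tilde\omega:=\omega-\omega_s\mathbf 1=-ML\tilde\theta-E^{\mathsf T}K(\tilde\lambda+\rho\dot\lambda). \tag{6b}$$

This is a globally Lipschitz system $\dot z=f(z)$ on $\mathcal Z$, whose flow we denote by $\varphi(t,z)$. By (5), $f(z)=0$ if and only if $z=0$.

### C. Dissipation and homogeneity

The energy

$$V(z):=\|\tilde\theta\|_L^2+\|\tilde\lambda\|_K^2$$

is a positive definite quadratic form on $\mathcal Z$.

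**Lemma 2 (Dissipation).** *Along solutions of (6), $\dot V\le-2D$, where*

$$D:=\|L\tilde\theta\|_M^2+\rho\|\dot\lambda\|_K^2+(-\bar g)^{\mathsf T}Ky$$

*is a sum of three nonnegative terms.*

**Lemma 3 (Local homogeneity).** *There is $\varepsilon>0$ such that $f(sz)=sf(z)$ whenever $V(z)\le\varepsilon$ and $0<s\le1$.*

Lemma 3 does not require strict complementarity. A converter that sits at a limit with zero multiplier makes $f$ nondifferentiable at the origin, but it does not affect homogeneity.

## V. Convergence rate

Theorem 1 asserts that a rate exists. An explicit one follows by adding a cross term to $V$, a device due to [5], [6].

Let $n\ge2$, and let $\sigma$ be the smallest nonzero eigenvalue of $L$. Let $m_{\min}$, $m_{\max}$, and $k_{\min}$ denote the extreme gains. Finally, let $\delta:=\min\{-\bar g_j:\bar g_j<0\}$ be the smallest nonzero distance to a limit in steady state.

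**Proposition 1 (Explicit rate).** *Let Assumptions 1 and 2 hold, let $n\ge2$, and let $\nu>0$. If $V(z)\le\nu^2$, then $V(\varphi(t,z))\le3e^{-4t/(3\tau)}V(z)$ for all $t\ge0$, where*

$$\tau:=\frac{2}{m_{\min}\sigma}+2\rho+\frac{2n}{\rho k_{\min}\sigma}+\frac{n\,m_{\max}}{k_{\min}}+\frac{2\nu}{\delta}\sqrt{\frac{n}{k_{\min}}}.$$

The proof of Lemma 1 shows that $\bar P$, and hence $\delta$, does not depend on $L$, $K$, or $\rho$. For fixed $\nu$, this has two consequences:

- Multiplying every $k_i$ by $s>1$ and dividing $\rho$ by any number in $[1,s]$ decreases $\tau$.
- Adding a line never increases $\tau$, because it cannot decrease $\sigma$.

These parallel the sensitivity results of [1]. They concern the bound $\tau$, rather than the bound in [1] or the exact decay rate. Note also that $V$ itself depends on $L$ and $K$.

The growth of $\tau$ with $\nu$ cannot be avoided. An example in [6] shows that global exponential stability can fail for augmented primal-dual dynamics. For (3), it always fails.

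**Proposition 2 (No global exponential stability).** *Let Assumptions 1 and 2 hold, and set $\Delta:=\mathbf 1^{\mathsf T}(P_u-P_L)$. For every $h>0$ there is a solution with $\lambda(0)\ge0$, $\|z(0)\|=h$, and $\|z(t)\|\ge h-\Delta t/\sqrt n$ for all $t\ge0$. Hence $\mathcal M_\beta$ and $\beta$ cannot both be chosen independently of $h$.*

## VI. Conclusion and outlook

Under Assumptions 1 and 2, semi-global exponential stability of (3) follows from uniqueness of the steady state, dissipation, and local homogeneity. The homogeneity step uses the linear power flow model (1). Nonlinear power flow and converter current limits would require further arguments.

## Appendix

The first four proofs form the complete proof of Theorem 1.

**Proof of Theorem 1.** By Lemma 2, the sublevel sets of $V$ are forward invariant. Consider the continuous function

$$q(z):=\frac{V(\varphi(1,z))}{V(z)},\qquad z\in\mathcal Z\setminus\{0\}.$$

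*The ratio is less than one.* Suppose $q(z)\ge1$. By Lemma 2, $D$ vanishes along the solution on $[0,1]$. There $\dot\lambda=0$ and $L\tilde\theta=0$, so $\tilde\theta=0$. The solution is therefore constant, which gives $f(z)=0$ and $z=0$, a contradiction.

*The ratio is scale invariant near the origin.* Let $0<V(z)\le\varepsilon$ and $0<s\le1$. The solution $\varphi(t,z)$ stays in $\{V\le\varepsilon\}$, so by Lemma 3, $s\varphi(t,z)$ is also a solution. Hence $\varphi(1,sz)=s\varphi(1,z)$ and $q(sz)=q(z)$.

*Compactness.* Choose $c_1,c_2>0$ with $c_1\|z\|^2\le V(z)\le c_2\|z\|^2$ on $\mathcal Z$. Given $h$, put $R:=\max\{\varepsilon,c_2h^2\}$. By scale invariance, every value of $q$ on $\{0<V\le R\}$ is also taken on the compact shell $\{\varepsilon\le V\le R\}$. The maximum of $q$ on this shell is less than one. So there is $\beta>0$ with $V(\varphi(1,z))\le e^{-2\beta}V(z)$ whenever $V(z)\le R$. Iterating, and using that $V$ is nonincreasing, we obtain for $\|z\|\le h$

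$$V(\varphi(t,z))\le e^{-2\beta\lfloor t\rfloor}V(z)\le e^{2\beta}e^{-2\beta t}V(z).$$

This is Definition 2 with $\mathcal M_\beta=e^\beta\sqrt{c_2/c_1}$. Finally, by (6), $\omega-\omega_s\mathbf 1$ is a Lipschitz function of $z$ that vanishes at $z=0$. It therefore decays exponentially as well. ∎

**Proof of Lemma 1.** Fix $\varpi$. At node $i$, (2b) reads

$$m_i(P_i^\star-P_i)-\varpi=k_i(\lambda_{u,i}-\lambda_{\ell,i}).$$

Together with (2a), this has exactly one solution $(P_i,\lambda_{\ell,i},\lambda_{u,i})$. Namely, $P_i$ is the point $p_i(\varpi)$ of $[P_{\ell,i},P_{u,i}]$ nearest to $P_i^\star-\varpi/m_i$, and $k_i\lambda_{u,i}$ and $k_i\lambda_{\ell,i}$ are the positive and negative parts of the left-hand side. By (1), these injections arise from some $\theta$ if and only if

$$\textstyle\sum_i p_i(\varpi)=\mathbf 1^{\mathsf T}P_L, \tag{7}$$

and then $\theta$ is unique up to $\operatorname{span}(\mathbf 1)$. It remains to show that (7) has exactly one root.

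Each $p_i$ is continuous. It decreases strictly from $P_{u,i}$ to $P_{\ell,i}$ on the open interval

$$J_i:=\big(m_i(P_i^\star-P_{u,i}),\;m_i(P_i^\star-P_{\ell,i})\big)$$

and is constant on either side. By Assumption 2, every $J_i$ contains $0$, so $J:=\bigcup_iJ_i$ is an interval. Hence $\sum_ip_i$ decreases strictly from $\mathbf 1^{\mathsf T}P_u$ to $\mathbf 1^{\mathsf T}P_\ell$ on $J$ and is constant on either side. By Assumption 1, (7) has exactly one root $\omega_s$, and it lies in $J$. ∎

**Proof of Lemma 2.** The three terms of $D$ are nonnegative because $\bar g\le0\le y$. Using (6b), $LQ=L$, $EL\tilde\theta=g-\bar g$, and $\tilde\lambda=y-\bar\lambda-\rho\dot\lambda$, we get

$$\begin{aligned}\tfrac12\dot V&=-\|L\tilde\theta\|_M^2-(g-\bar g)^{\mathsf T}K(y-\bar\lambda)+(y-\bar\lambda-\rho\dot\lambda)^{\mathsf T}K\dot\lambda\\&=-\|L\tilde\theta\|_M^2-\rho\|\dot\lambda\|_K^2+(y-\bar\lambda)^{\mathsf T}K(\dot\lambda-g+\bar g).\end{aligned}$$

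If $y_j>0$, then $\dot\lambda_j=g_j$, so $y^{\mathsf T}K(\dot\lambda-g)=0$. By (2a), $\bar\lambda^{\mathsf T}K\bar g=0$. By (4) and $\bar\lambda\ge0$, we have $\bar\lambda^{\mathsf T}K(\dot\lambda-g)\ge0$. The last term in the display is therefore at most $y^{\mathsf T}K\bar g$. ∎

**Proof of Lemma 3.** Entry $j$ of (6a) is the maximum of two affine functions of $z$. Their values at $z=0$ are $\bar g_j$ and $-\bar\lambda_j/\rho$, and the larger of these is zero. If both are zero, the entry is a maximum of two linear functions. Otherwise, near $z=0$, it equals the function that vanishes at $0$, which is linear. In both cases the entry is positively homogeneous of degree one on $\{V\le\varepsilon\}$ for small $\varepsilon$. The same holds for (6b), which is linear in $(z,\dot\lambda)$. ∎

**Proof of Proposition 1.** Put $a:=\sqrt{n/k_{\min}}$, and call constraint $j$ active if $\bar g_j=0$. Each node has at most one active constraint. Since $\omega_s\in J_r$ for some $r$, that node $r$ has none.

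Define $w\in\mathbf 1^\perp$, linear in $\tilde\lambda$, as follows. For $i\ne r$, let $w_i=\tilde\lambda_{u,i}$ if the upper limit is active, $w_i=-\tilde\lambda_{\ell,i}$ if the lower limit is active, and $w_i=0$ otherwise. Set $w_r=-\sum_{i\ne r}w_i$. Then $d:=\tilde\lambda-Ew$ vanishes at the active constraints, so $d^{\mathsf T}K\bar\lambda=0$. Each entry of $d$ is a signed sum of at most $n$ distinct entries of $\tilde\lambda$. By Cauchy–Schwarz and $V\le\nu^2$,

$$\|w\|\le a\|\tilde\lambda\|_K,\qquad\|\dot w\|\le a\|\dot\lambda\|_K,\qquad\max_j|d_j|\le a\|\tilde\lambda\|_K\le a\nu.$$

For $U:=w^{\mathsf T}\tilde\theta$, equation (6b) gives

$$\dot U=-\|\tilde\lambda\|_K^2-\big(w^{\mathsf T}ML\tilde\theta+\rho\tilde\lambda^{\mathsf T}K\dot\lambda\big)+\dot w^{\mathsf T}\tilde\theta+d^{\mathsf T}Ky.$$

Using $\sigma\|\tilde\theta\|^2\le\|\tilde\theta\|_L^2$ and the three terms of $D$, we have

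$$\begin{aligned}2\,\big|w^{\mathsf T}ML\tilde\theta+\rho\tilde\lambda^{\mathsf T}K\dot\lambda\big|&\le2\|\tilde\lambda\|_K\sqrt{(a^2m_{\max}+\rho)D}\le\|\tilde\lambda\|_K^2+(a^2m_{\max}+\rho)D,\\2\,\dot w^{\mathsf T}\tilde\theta&\le\|\tilde\theta\|_L^2+\frac{a^2}{\rho\sigma}D,\\2\,d^{\mathsf T}Ky&\le\frac{2a\nu}{\delta}\,(-\bar g)^{\mathsf T}Ky\le\frac{2a\nu}{\delta}D.\end{aligned}$$

Also $\|\tilde\theta\|_L^2\le D/(m_{\min}\sigma)$. Summing these bounds gives $2\dot U\le-V+\tau D$. Furthermore,

$$4|U|\le\frac{2a}{\sqrt\sigma}V\le\Big(\rho+\frac{a^2}{\rho\sigma}\Big)V\le\frac\tau2V.$$

Thus $W:=\tau V+4U$ satisfies $\frac\tau2V\le W\le\frac{3\tau}2V$. By Lemma 2, $\dot W\le-2V\le-\frac4{3\tau}W$, and integration proves the claim. ∎

**Proof of Proposition 2.** Start from $\theta=\bar\theta$, $\lambda_\ell=\bar\lambda_\ell$, and $\lambda_u=\bar\lambda_u+h\mathbf 1/\sqrt n$. By (4) and (1), $\mathbf 1^{\mathsf T}\dot\lambda_u\ge\mathbf 1^{\mathsf T}(P-P_u)=-\Delta$. Hence

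$$\|z(t)\|\ge\mathbf 1^{\mathsf T}\tilde\lambda_u(t)/\sqrt n\ge h-\Delta t/\sqrt n.$$

If one pair $\mathcal M_\beta,\beta$ worked for all $h$, then dividing by $h$ and letting $h\to\infty$ would give $\mathcal M_\beta e^{-\beta t}\ge1$ for all $t$, which is impossible. ∎
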